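# FROG phase retrieval of analytic signals without genericity: a quadratic lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ma and Han proved that a generic analytic signal of even length $N$ is determined by $3N/2+1$ suitably chosen frequency-resolved optical gating (FROG) measurements. We show that without genericity, order $N^2$ measurements are needed if their positions are fixed in advance. A sampling set that determines every analytic signal determined by the complete trace has at least $N^2/8-5N/2$ elements, and $(N/2+1)^2$ suffice. The order is still $N^2$ for gap-free signals, whose spectral support is an unknown interval of at least three frequencies. Fewer than $2N$ adaptively chosen measurements recover every such signal. Even for signals whose spectrum has no zero on $\{0,\dots,N/2\}$, a fixed sampling set needs at least $N/12$ delays, and $\lfloor N/4\rfloor+2$ delays suffice. The last number is optimal to within two when $N/2$ is an odd prime.

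## 1. Introduction

Phase retrieval (PR) asks for a signal from the moduli of its measurements. For designed linear measurements in $\mathbb C^N$, recovering every signal costs at most twice as much as recovering almost every signal. Indeed, the latter takes exactly $2N$ measurements [1, 10], and $4N-4$ suffice for the former [4]. In this paper we show that FROG behaves very differently.

For an $N$-periodic signal $\mathbf z\in\mathbb C^N$, the **FROG measurement** at frequency $k$ and delay $t$ is
$$|\hat y_{k,t}|^2=\Big|\sum_{j=0}^{N-1}z_jz_{j+t}e^{-2\pi \mathbf i kj/N}\Big|^2 .$$
The **$[N,L]$-FROG measurements** are those with $t=mL$, $0\le m<\lceil N/L\rceil$.

Throughout, $N=2n\ge4$. The delays $t$ and $N-t$ give the same measurement, so we count delays in $\{0,\dots,n\}$. A **sampling set** is a subset $\Omega$ of $\{0,\dots,N-1\}\times\{0,\dots,n\}$. The measurements on the whole product form the **complete trace**.

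A signal is **analytic** exactly when its discrete Fourier transform has the form
$$\widehat{\mathbf z}=(a_0,\dots,a_n,0,\dots,0),\qquad a_0,a_n\in\mathbb R$$
(see [6, Proposition 2.1]). Two sequences, or the corresponding signals, are **equivalent** if there are real $\varphi,\sigma$ such that
$$a_l'=e^{\mathbf i(\varphi+l\sigma)}a_l\ \text{ for all } l,\qquad\text{or}\qquad a_l'=e^{\mathbf i(\varphi+l\sigma)}\bar a_l\ \text{ for all } l .$$
For analytic signals with $a_0a_n\ne0$, this is the ambiguity of [6]: sign, integer translation and reflection. We say that $\Omega$ **determines** $\mathbf z$ if every analytic signal with the same measurements on $\Omega$ is equivalent to $\mathbf z$.

Bendory, Sidorenko and Eldar [3] proved uniqueness for almost all bandlimited signals from the complete trace and the power spectrum, and asked for the minimal number of measurements. Bendory, Edidin and Eldar [2] showed that $3B$ of the $[N,L]$-FROG measurements determine a generic $B$-bandlimited signal when $B\le N/2$ and $N/L\ge4$. Li, Ma and Han then treated analytic signals.

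**Theorem 1.1** ([6]). *For even $N$ and odd $L$ with $\lceil N/L\rceil\ge5$, some $3N/2+1$ of the $[N,L]$-FROG measurements determine a generic analytic signal.*

We ask how far the word "generic" can be removed. Some restriction is unavoidable. For example, if the spectrum is supported on $\{0,1,3\}$, then the complete trace does not depend on its phases.

Call an analytic signal **gap-free** if $\{l:a_l\neq0\}=\{p,\dots,q\}$ for some $p,q$ with $q-p\ge2$. Call it **full-spectrum** if $p=0$ and $q=n$. Our main result, proved in Theorems 3.5–3.8, is the following.

**Theorem 1.2.** *Let $N\ge4$ be even.*

1. *If $\Omega$ determines every gap-free signal, then $\#\Omega\ge(N^2-8)/24$. If $\Omega$ determines every analytic signal that the complete trace determines, then $\#\Omega\ge N^2/8-5N/2$. A set of size $(N/2+1)^2$ has both properties.*
2. *If $\Omega$ determines every full-spectrum signal, then it uses at least $N/12$ even delays, and at least $\lfloor N/4\rfloor$ when $N/2$ is an odd prime. If $L\mid N$ and $L\notin\{1,2,3,4,6\}$, then some full-spectrum signal is not determined by all its $[N,L]$-FROG measurements.*
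3. *All frequencies at the even delays and at any one odd delay determine every gap-free signal. This uses $\lfloor N/4\rfloor+2$ delays.*
4. *Every signal known to be gap-free can be recovered, up to equivalence, from fewer than $2N$ exact measurements, if each position may depend on the earlier values.*

Thus a linear count survives for all gap-free signals, but only with adaptivity. The lower bounds come from pairs of signals with equal power spectra whose traces differ at a single frequency. We are not aware of an earlier superlinear lower bound for FROG.

Two earlier constructions are related. Pinilla [7] found sign-pattern ambiguities of decimated FROG traces, but these take almost every bandlimited signal out of the bandlimited class. Grohs and Liehr [5] used conjugated coefficient sequences to defeat sampling in short-time Fourier PR, and conjugation plays a similar role here. The treatment of each frequency as a separate PR problem goes back to [8, 3]. Recovering one coefficient at a time by intersecting circles is the method of [2, 6].

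**Outline of the paper.** Section 2 constructs the pairs of signals. Section 3 derives the lower bounds, states the upper bounds and gives the adaptive approach. The longer proofs are in Section 4. Section 5 lists what remains open.

## 2. An ambiguity confined to one frequency

We first fix notation. Put $a_l=0$ for integers $l\notin\{0,\dots,n\}$, and let
$$\theta_t=\pi t/n,\qquad d_K=\min(K,N-K).$$
For any finitely supported sequence $a$, define
$$G_K(\theta)=\sum_l a_la_{K-l}\cos\big((l-\tfrac K2)\theta\big),\qquad R_K(\theta)=|G_K(\theta)|^2=\Big|\sum_l a_la_{K-l}e^{\mathbf il\theta}\Big|^2 .$$
Primes refer to a second sequence $a'$. Fourier inversion gives, for analytic signals,
$$N^2|\hat y_{K,t}|^2=R_K(\theta_t)\quad(1\le K\le N-1),\qquad N^2|\hat y_{0,t}|^2=\big(a_0^2+(-1)^ta_n^2\big)^2. \tag{2.1}$$

We will use three elementary facts.

**(F1)** For an analytic signal, $R_K$ is a polynomial in $\cos\theta$ of degree at most $d_K\le n$. The numbers $\cos\theta_0,\dots,\cos\theta_n$ are distinct. Also $\sum_{K=1}^{N-1}d_K=n^2$.

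**(F2)** If $a_l=0$ for $l<0$, then $R_K$ depends only on $a_0,\dots,a_K$ and has degree at most $K$. Its coefficient of $e^{\mathbf iK\theta}$ is $|a_0a_K|^2$. Moreover,
$$R_1(0)=4|a_0a_1|^2,\qquad R_2(\theta)=|a_1^2+2a_0a_2\cos\theta|^2. \tag{2.2}$$

**(F3)** Equivalent sequences have the same $R_K$. Shifting or reversing the indices preserves equivalence and only renumbers the $R_K$.

For $d\ge2$, call $c=(c_1,\dots,c_{d-1})\in\mathbb R^{d-1}$ **symmetric** if $c_l=c_{d-l}$. For such $c$, put
$$C(\theta)=\sum_{l=1}^{d-1}c_l\cos\big((l-\tfrac d2)\theta\big)=e^{-\mathbf id\theta/2}\sum_{l=1}^{d-1}c_le^{\mathbf il\theta}.$$
If $d$ is even, replace $c$ by $-c$ when necessary so that $c_{d/2}\ge0$. This does not change the zeros of $C$. Define
$$b_l=1,\quad b_{d-l}=c_l\quad(1\le l<d/2),\qquad b_{d/2}=\sqrt{c_{d/2}}\quad(d\text{ even}), \tag{2.3}$$
so that $b_lb_{d-l}=c_l$.

Given $0\le p<q\le n$ with $q-p=d$, let $\mathbf z^\pm$ be the signals whose spectra vanish outside $\{p,\dots,q\}$ and satisfy
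$$(a_p^\pm,\dots,a_q^\pm)=(1,\ \mathbf ib_1,\dots,\mathbf ib_{d-1},\ \pm1). \tag{2.4}$$
Both signals are analytic. Both are gap-free if $c$ has no zero entry.

**Proposition 2.1.** *The FROG measurements of $\mathbf z^+$ and $\mathbf z^-$ agree at every frequency other than $p+q$, for all delays. At the remaining frequency,*
$$R^+_{p+q}(\theta)-R^-_{p+q}(\theta)=-8\cos(d\theta/2)\,C(\theta). \tag{2.5}$$
*If $c\ne0$, the two signals are not equivalent.*

*Proof.* For $K<p+q$, the coefficient $a_q$ does not contribute to $G_K$.

For $p+q<K<2q$, the two terms containing $a_q$ are purely imaginary and all other terms are real. Hence $G_K^-=\overline{G_K^+}$.

Both signals have $G_{2q}=1$ and $G_K=0$ for $K>2q$. The measurements at frequency $0$ involve only $a_0^2$ and $a_n^2$, so they agree too.

Finally, $G^\pm_{p+q}=\pm2\cos(d\theta/2)-C(\theta)$, which gives (2.5). The last assertion follows from (F3). ∎

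When $p=0$ and $q=n$, the cosine in (2.5) equals $\cos(\pi t/2)$ at $\theta_t$. In that case **no odd delay distinguishes the two signals**.

**Example 2.1.** Take $N=30$ and $L=5$, which satisfy the assumptions of Theorem 1.1. Let $p=0$, $q=15$ and
$$b=(1,1,1,1,1,1,1,-2,-1,-1,1,1,1,1).$$
Then $c=(1,1,1,1,-1,-1,-2,-2,-1,-1,1,1,1,1)$. Its entries sum to zero over each residue class of indices modulo $3$, so $C(\theta_t)=0$ for $t=0,10,20$. The other delays, $5,15,25$, are odd. Thus two inequivalent full-spectrum signals share all $180$ of their $[30,5]$-FROG measurements. Their nonzero Fourier coefficients all have modulus $1$ or $2$.

## 3. The Main Results

For the lower bounds, we choose $c$ so that $C$ vanishes at every delay sampled at the frequency $p+q$. For the upper bounds, we show that a first nontrivial discrepancy at index $k$ is visible in $R_k$ or $R_{k+1}$.

### 3.1. Auxiliary results

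**Lemma 3.1.** *Let $U$ be a finite subset of the unit circle, closed under conjugation. If $d\ge2$ and $d>3\#U$, then there is a symmetric $c\in\mathbb R^{d-1}$ with no zero entry such that $C(\theta)=0$ whenever $e^{\mathbf i\theta}\in U$.*

*Proof.* We may assume that $U\neq\emptyset$. Let $V$ be the space of symmetric vectors satisfying the vanishing conditions, and suppose that every vector in $V$ has a zero entry. A real vector space is not a finite union of proper subspaces, so some coordinate $c_j$ vanishes on all of $V$.

The functional $c\mapsto c_j$ on symmetric vectors is therefore a combination $\sum_\theta\lambda_\theta C(\theta)$ with $e^{\mathbf i\theta}\in U$. It follows that the symmetric sequence
$$\mu_l=\sum_\theta\lambda_\theta\cos\big((l-\tfrac d2)\theta\big),\qquad 1\le l\le d-1,$$
is nonzero exactly at $j$ and $d-j$.

This sequence has the form $\sum_{u\in U}\gamma_uu^l$. By the Vandermonde determinant, it cannot have $\#U$ consecutive zeros. Its zeros form at most three runs, so $d-1\le3(\#U-1)+2$. This contradicts $d>3\#U$. ∎

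The next lemma adapts the standard fact that the frequency marginal of the trace is the autoconvolution of the power spectrum [9]. As in [6], an odd delay separates $a_0^2$ from $a_n^2$.

**Lemma 3.2.** *Let two analytic signals have the same measurements at all frequencies, for all even delays and one odd delay. Suppose that $a_0\ne0$ implies $a_1\ne0$, and that $a_n\ne0$ implies $a_{n-1}\ne0$. Then $|a_l'|=|a_l|$ for all $l$.*

In the following two lemmas, $a$ and $a'$ are finitely supported sequences that vanish for $l<0$.

**Lemma 3.3.** *Suppose that $a_0a_1\ne0$, that $a$ and $a'$ first differ at an index $k\ge2$, and that $|a_k|=|a_k'|$. Choose $|\eta|=1$ with $a_k'-a_k\in\mathbf i\eta\mathbb R$, and consider the conditions*
$$a_la_{k-l}\in a_0\eta\mathbb R\qquad(1\le l\le k-1), \tag{3.1}$$
$$a_la_{k+1-l}\in a_1\eta\mathbb R\qquad(2\le l\le k-1). \tag{3.2}$$

*(i) If $R_k=R_k'$, then (3.1) holds. If $R_{k+1}=R_{k+1}'$, then (3.2) holds.*

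*(ii) Suppose that (3.1) and (3.2) hold, that $a_0,\dots,a_{k-1}$ are nonzero, and that $a_1/a_0$ is real. Then $a_0,\dots,a_{k-1}\in\eta\mathbb R$.*

Lemmas 3.2 and 3.3 are proved in Sections 4.1 and 4.2.

**Lemma 3.4.** *Let $k\ge2$. If $|a_l'|=|a_l|\ne0$ for $0\le l\le k$, and $R_K'=R_K$ for $K\le k+1$, then $(a_0,\dots,a_k)$ and $(a_0',\dots,a_k')$ are equivalent.*

*Proof.* Pass to equivalent sequences with $a_0=a_0'>0$ and $a_1=a_1'>0$. Suppose that they first differ at an index $j\le k$. By Lemma 3.3, the numbers $\eta,a_0,\dots,a_{j-1}$ are real, and hence $a_j'=\bar a_j$. Replacing $a'$ by its conjugate extends the agreement through index $j$. Repeating this proves the lemma. ∎

### 3.2. The number of delays

**Theorem 3.5.** *If $\Omega$ determines every full-spectrum signal, then it contains $(n,t)$ for at least $N/12$ even values of $t$, and for at least $\lfloor N/4\rfloor$ of them when $n$ is an odd prime.*

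*If $L\mid N$ and $L\notin\{1,2,3,4,6\}$, then two inequivalent full-spectrum signals have the same $[N,L]$-FROG measurements.*

*Proof.* Use Proposition 2.1 with $p=0$ and $q=d=n$, so that only even delays matter. Put
$$U=\{e^{\pm\mathbf i\theta_t}:(n,t)\in\Omega,\ t\text{ even}\}.$$
If $n>3\#U$, then Lemma 3.1 gives two inequivalent full-spectrum signals that agree on $\Omega$. Hence $\#U\ge n/3$, which requires at least $n/6=N/12$ even delays.

For the $[N,L]$-FROG measurements, $\#U=N/L$ if $L$ is even, and $\#U=N/(2L)$ if $L$ is odd. Thus $n>3\#U$ for even $L\ge8$ and for odd $L\ge5$.

Now let $n$ be an odd prime. The even delays are $2m$ with $0\le m\le(n-1)/2$. Suppose that two of them, $2m_1$ and $2m_2$, are not sampled at frequency $n$. Set
$$c_l=\cos(2\pi m_1l/n)-\cos(2\pi m_2l/n).$$
This vector is symmetric. It has no zero for $1\le l\le n-1$, because $n$ divides neither $(m_1+m_2)l$ nor $(m_1-m_2)l$. The formula gives $0$ at $l=0$, so orthogonality of characters yields $C(\theta_{2m})=0$ at every other even delay. Proposition 2.1 again gives two inequivalent signals that agree on $\Omega$. Therefore at least $(n-1)/2=\lfloor N/4\rfloor$ even delays must be sampled. ∎

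**Theorem 3.6.** *Every gap-free signal is determined by its measurements at all frequencies, for the even delays and any one odd delay.*

The proof is in Section 4.3. For an odd prime $n$, Theorems 3.5 and 3.6 place the least number of delays for full-spectrum signals between $\lfloor N/4\rfloor$ and $\lfloor N/4\rfloor+2$.

### 3.3. The number of measurements

**Theorem 3.7.**

*(i) If $\#\Omega<(N^2-8)/24$, then two inequivalent gap-free signals have the same measurements on $\Omega$.*

*(ii) If $\#\Omega<N^2/8-5N/2$, then some analytic signal is determined by the complete trace but not by $\Omega$.*

*(iii) There is a sampling set of size $(N/2+1)^2$ from which the complete trace of every analytic signal can be computed.*

*Proof.* Let $T_K=\{t:(K,t)\in\Omega\}$ and $s_K=\#T_K$. For $2\le K\le N-2$, put
$$p=\max(0,K-n),\qquad q=\min(K,n).$$
Then $p+q=K$ and $d=q-p=d_K\ge2$.

(i) Suppose that $d_K>6s_K$ for some such $K$. Apply Lemma 3.1 with $U=\{e^{\pm\mathbf i\theta_t}:t\in T_K\}$. Proposition 2.1 then gives the required pair. If there is no such $K$, then
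$$\#\Omega\ge\frac16\sum_{K=2}^{N-2}d_K=\frac{n^2-2}{6}=\frac{N^2-8}{24}.$$

(ii) If $2s_K\ge d_K-5$ for all $1\le K\le N-1$, then summation gives $\#\Omega\ge N^2/8-5N/2$. So we may fix $K$ with $d=d_K\ge2s_K+6$. Define a symmetric vector $c$ by
$$\sum_{l=1}^{d-1}c_lu^{l-1}=(1+Mu+u^2)^2(1+u)^{d-6-2s_K}\prod_{t\in T_K}(1-2u\cos\theta_t+u^2).$$
Here $c_1=1$, $c_2=2M+O(1)$ and $c_3=M^2+O(M)$. Choose a real $M$ for which all three are nonzero. By Proposition 2.1, $\Omega$ does not determine $\mathbf z^+$.

It remains to show that the complete trace determines $\mathbf z^+$, whose spectrum $a$ may have gaps. By (2.3), $b_l\ne0$ for $1\le l<d/2$ and for $l=d-3,d-2,d-1$. Hence every integer in $[4,d+1]$ is a sum of two indices $l,l'\ge2$ with $b_lb_{l'}\ne0$. Also $b_1b_2\ne0$.

Let $a'$ be the spectrum of an analytic signal with the same complete trace. By Lemma 3.2, $|a'_l|=|a_l|$ for all $l$. Together with (F1), this shows that all the polynomials $R_j$ and $R_j'$ coincide.

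Shift the indices so that $p=0$. Then $a_0=1$ and $a_1=\mathbf i$. By Lemma 3.4, we may assume that $a'$ and $a$ agree through index $2$. Suppose that they first differ at an index $k$, where $3\le k\le d$.

By Lemma 3.3(i), both (3.1) and (3.2) hold. Each includes a nonzero real product $-b_lb_{l'}$. So (3.1) makes $\eta$ real, while (3.2) makes $\mathbf i\eta$ real. This contradiction shows that $a'=a$.

(iii) Take $(0,0)$, $(0,1)$, and all $(K,t)$ with $1\le K\le N-1$ and $0\le t\le d_K$. There are $n^2+N+1=(n+1)^2$ such points. They determine the trace by (2.1) and (F1). ∎

**Remark 3.1.** The signals $\mathbf z^\pm$ have the same power spectrum, so all our lower bounds remain valid if the power spectrum is supplied as well.

The explicit assumption $a_0a_1\ne0$ made in [6] does not change the order. The frequencies $2\le K\le n$ use $p=0$, and in the proof of (i) they alone force $\#\Omega\ge N^2/48$.

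Likewise, restricting (2.4) to the band $\{0,\dots,B-1\}$, with $3\le B\le N/2$, gives the lower bound $((B-1)^2-2)/6$ for gap-free signals inside that band. The generic bound of [2] is $3B$.

### 3.4. Adaptive determination of gap-free signals

**Approach 3.1.**

**Input:** access to the FROG measurements of a signal known to be gap-free, with unknown support $\{p,\dots,q\}$.

**Step 1.** Measure at $(2l+1,0)$ for $l=0,1,\dots$ until the value is nonzero. This happens at $l=p$. Shift the indices so that the support starts at $0$, and put $n'=n-p$. From now on, $R_K$ is measured at frequency $K+2p$.

**Step 2.** Measure $R_2$ at three delays. Use (2.2) to find $(a_0,a_1,a_2)$ up to equivalence. This is the initial *candidate*.

**Step 3.** For $K=3,\dots,n'$, do the following.

- (a) Measure $R_K$ at two delays, chosen so that each candidate $(a_0,\dots,a_{K-1})$ has at most two extensions $(a_0,\dots,a_K)$ consistent with the results.
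- (b) While two surviving extensions have different polynomials $R_K$, measure at a delay where they differ and discard the inconsistent extensions.
- (c) Keep one survivor from each equivalence class. These are the new candidates. If their last entry is zero, go to the output.

**Step 4.** If two candidates remain, append a zero to each. Measure $R_{n'+1}$ at a delay where they differ, and keep the consistent one.

**Output:** the remaining candidate, shifted back, padded with zeros, and multiplied by a factor $e^{\mathbf i(\varphi+l\sigma)}$ that makes its entries at $0$ and $n$ real.

**Theorem 3.8.** *For every gap-free signal, the choices in Approach 3.1 can be made, fewer than $2N$ measurements are used, and the output is the spectrum of an equivalent signal.*

The proof is in Section 4.4. Both signals in Theorem 3.7(i) are gap-free, so the quadratic lower bound and this linear upper bound hold under the same prior information.

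## 4. The Proofs

### 4.1. Proof of Lemma 3.2

By (2.1), frequency $0$ at an even and an odd delay gives the unordered pair $\{a_0^2,a_n^2\}$. At least three delays are available, so $R_1,R_2,R_{N-2},R_{N-1}$ are known as polynomials.

If $a_0\ne0$, then $a_1\ne0$. By (2.2), $R_2(\pi/2)$ gives $|a_1'|=|a_1|$, and then $R_1(0)$ gives $|a_0'|=|a_0|$. If $a_n\ne0$, the same argument applies at the other end. If both vanish, so do $a_0'$ and $a_n'$. In all cases $a_0'^2=a_0^2$ and $a_n'^2=a_n^2$.

The even delays and their negatives correspond to all $n$-th roots of unity. Averaging over them gives
$$\frac1n\sum_{m=0}^{n-1}R_K(\theta_{2m})=\sum_l|a_l|^2|a_{K-l}|^2+\begin{cases}2a_0^2a_n^2,&K=n,\\0,&K\ne n,\end{cases}$$
for $1\le K\le N-1$. Therefore the polynomials $\sum_l|a_l|^2x^l$ and $\sum_l|a_l'|^2x^l$ have the same square. Their coefficients are nonnegative, so they are equal. ∎

### 4.2. Proof of Lemma 3.3

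(i) For a fixed $K$, put
$$D_l=a_l'a_{K-l}'-a_la_{K-l},\qquad S_l=a_l'a_{K-l}'+a_la_{K-l}.$$
Both sequences are invariant under $l\mapsto K-l$. With $u=e^{\mathbf i\theta}$, this symmetry gives
$$u^K(R_K'-R_K)=\sum_{l,m}\Re(\bar D_lS_m)\,u^{l+m}.$$

For $K=k$, the only nonzero differences are $D_0=D_k=\gamma:=a_0(a_k'-a_k)$. Thus
$$u^k(R_k'-R_k)=(1+u^k)\sum_{l=0}^kP_lu^l,\qquad P_l=\Re(\bar\gamma S_l). \tag{4.1}$$
Since $|a_k'|=|a_k|$, we have $P_0=P_k=0$. The vanishing of the other $P_l$ is exactly (3.1). This proves the first implication.

For $K=k+1$, put $\alpha=a_0(a_K'-a_K)$ and $\beta=a_1(a_k'-a_k)$. Then
$$u^K(R_K'-R_K)=(1+u^K)\sum_{l=0}^KX_lu^l+(u+u^{K-1})\sum_{l=0}^KY_lu^l, \tag{4.2}$$
where $X_l=\Re(\bar\alpha S_l)$ and $Y_l=\Re(\bar\beta S_l)$ are invariant under $l\mapsto K-l$. Again $|a_k'|=|a_k|$ gives $Y_1=0$. Condition (3.2) says that $Y_l=0$ for $2\le l\le K-2$. It is vacuous if $k=2$, so let $K\ge4$.

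Suppose that (4.2) vanishes. Its coefficients of $u,\dots,u^{K-1}$ give
$$X_s+Y_{s-1}=0\quad(1\le s\le K-2),\qquad X_1+Y_2+Y_0=0.$$
Comparing the last equation with the case $s=1$ shows that $Y_2=0$. Replacing $s$ by $K-s$ gives $X_s+Y_{s+1}=0$ for $2\le s\le K-1$. Consequently
$$Y_{s+1}=Y_{s-1}\qquad(2\le s\le K-2).$$
Since $Y_1=Y_2=0$, condition (3.2) follows.

(ii) Let $v=(v_0,\dots,v_k)=(a_0,\dots,a_{k-1},\eta)$. For $0\le l<k$, conditions (3.1) and (3.2) give
$$v_lv_{k-l}\in a_0\eta\mathbb R,\qquad v_{l+1}v_{k-l}\in a_1\eta\mathbb R.$$
All these products are nonzero and $a_1/a_0$ is real. Hence every ratio $v_{l+1}/v_l$ is real. Since $v_k=\eta$, the assertion follows. ∎

### 4.3. Proof of Theorem 3.6

Let $a$ be the spectrum of a gap-free signal, and let $a'$ be that of an analytic signal with the same measurements. By Lemma 3.2, $|a_l'|=|a_l|$ for all $l$. Shift the indices so that the common support is $\{0,\dots,d\}$, where $2\le d\le n$. Put $h=\lfloor n/2\rfloor$, so that $h+2$ delays are sampled.

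**The two halves.** For $K\le h+2$, (F2) shows that $R_K'-R_K$ has degree at most $h+1$ in $\cos\theta$. It vanishes at $h+2$ distinct values of $\cos\theta$, so it is zero. By Lemma 3.4, the sequences are equivalent on $\{0,\dots,\min(d,h+1)\}$.

We may therefore assume that $d\ge h+2$. Reversing the indices gives equivalence on $\{d-h-1,\dots,d\}$, a set that contains $\{h,\dots,d\}$.

Pass to equivalent sequences whose entries at $h$ and $h+1$ are positive. On each of the two halves, $a'$ is then either $a$ or $\bar a$. If the same alternative holds on both, we are done. Otherwise, after conjugating $a'$ if necessary,
$$a_l'=a_l\quad(l\le h+1),\qquad a_l'=\bar a_l\quad(l\ge h). \tag{4.3}$$
Let $k$ be the first index at which the sequences differ, so $h+2\le k\le d$. We can take $\eta=1$ in Lemma 3.3. We now derive (3.1) and (3.2) from the even delays alone. These delays show that the polynomials (4.1) and (4.2) are divisible by $u^n-1$.

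**Condition (3.1).** The sequence $P$ in (4.1) is supported in $\{1,\dots,k-1\}$. Regard it as a sequence on $\mathbb Z/n\mathbb Z$. Divisibility gives $P_{l+n-k}=-P_l$.

If $k=n$, this says that $P=0$. If $k<n$, then $P$ vanishes at the $n-k$ consecutive residues $k,\dots,n-1$, and again $P=0$. Hence (3.1) holds.

By (4.3), $a_{k-1}$ is real. The case $l=1$ of (3.1) therefore shows that $a_1/a_0$ is real.

**Condition (3.2).** Let $K=k+1$. The numbers $\alpha$ and $\beta$ in (4.2) now both lie in $\mathbf ia_0\mathbb R$, and $\beta\ne0$. So $\alpha=\lambda\beta$ and $X=\lambda Y$ for some real $\lambda$.

Moreover, $S_0=2a_0\Re a_K$ gives $Y_0=0$. Together with $Y_1=0$ and symmetry, this shows that $Y$ is supported in $\{2,\dots,K-2\}$. Regard $Y$ as a sequence on $\mathbb Z/n\mathbb Z$ and put $g=n-K\ge-1$. Divisibility gives
$$Y_{l-1}+\lambda Y_l+\lambda Y_{l+g}+Y_{l+g+1}=0.$$

If $g\ge0$, this recurrence determines each term from the preceding $g+2$ terms. The sequence vanishes at the $g+3$ consecutive residues $K-1,\dots,n+1$, so $Y=0$.

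If $g=-1$, then $a_K=a_K'=0$ and $\lambda=0$. The recurrence becomes $Y_l=-Y_{l-1}$, and again $Y=0$. Hence (3.2) holds.

Lemma 3.3(ii) now shows that $a_0,\dots,a_{k-1}$ are real. By (4.3), $a'=\bar a$. ∎

### 4.4. Proof of Theorem 3.8

In Step 2, (2.2) gives $|a_1|$, $|a_0|$, $|a_2|$ and $\Re(a_0a_2\bar a_1^2)$. These determine $(a_0,a_1,a_2)$ up to equivalence. All frequencies used lie between $1$ and $p+n+1\le N-1$, so (2.1) applies.

We show by induction that, at the start of each round $K$ of Step 3:

- there are one or two candidates, all their entries are nonzero, and one candidate is equivalent to the true $(a_0,\dots,a_{K-1})$;
- if there are two, they are inequivalent, have the same moduli, and have the same $R_0,\dots,R_{K-1}$.

**The choice in (a).** For a candidate with unknown next entry $x$, write
$$G_K(\theta)=H(\theta)+2a_0xE(\theta),\qquad E(\theta)=\cos(K\theta/2),$$
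where $H$ is known. Let $T=\{t\in\{0,\dots,n\}:E(\theta_t)\ne0\}$. A measurement at $t\in T$ confines $x$ to a circle with centre $-H(\theta_t)/(2a_0E(\theta_t))$.

This centre is not constant on $T$. Otherwise, for some $\mu\in\mathbb C$, the function $E(H-\mu E)$ would vanish at $\theta_0,\dots,\theta_n$. It is a polynomial in $\cos\theta$ of degree at most $K\le n$, so $H=\mu E$. This is impossible, because $H$ contains $\cos((K/2-1)\theta)$ with coefficient $2a_1a_{K-1}\ne0$.

Any two nonconstant functions $f,f'$ on a set separate a common pair of points. To see this, choose $t_1,t_2$ with $f(t_1)\ne f(t_2)$. If $f'(t_1)=f'(t_2)$, choose $t_3$ where $f'$ has another value, and pair it with whichever of $t_1,t_2$ has a different value of $f$.

We can thus choose two delays that give distinct centres for every candidate. Circles with distinct centres have at most two common points, as (a) requires.

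**The induction step.** Distinct polynomials $R_K$ differ at some delay by (F1), so (b) can be carried out. An extension equivalent to the true $(a_0,\dots,a_K)$ always survives.

After (b), all survivors have the same $R_K$. By Lemma 3.4, they extend the same candidate, so there are at most two of them. By (F2), their last entries have the same modulus. If this modulus is zero, there is a single survivor, and it is the whole spectrum because the signal is gap-free. Otherwise the induction hypothesis holds for the next round.

In Step 4, Lemma 3.4 shows in the same way that the two candidates have different $R_{n'+1}$. The output is therefore correct.

**The count.** Suppose that a round starts with $j\le2$ candidates and ends with $j'$. There are at most $2j$ extensions, and each measurement in (b) discards at least one. The round thus uses at most
$$2+(2j-j')\le4+(j-j')$$
measurements. Step 4 uses $j-1$ measurements if it starts with $j$ candidates. There is one candidate at the beginning, so the sum telescopes. The total is at most
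$$(p+1)+3+4(n'-2)=2N-3p-4<2N. \qquad ∎$$

## 5. A final remark

Three questions are left open.

First, Theorem 3.7(ii) and (iii) place the leading constant between $1/8$ and $1/4$. We do not know its value.

Second, among the steps $L$ dividing $N$, the step $L=1$ determines every full-spectrum signal, while $L=5$ and all $L\ge7$ fail. Our arguments do not decide $L=2,3,4,6$.

Third, the quadratic lower bounds use signals whose spectra occupy different intervals. For full-spectrum signals alone, we have shown that order $N$ delays are necessary, but we have not determined the number of individual measurements. It remains possible that a fixed set of $O(N)$ measurements determines all of them. By Theorem 3.5, at least $N/12$ of these would have to be taken at the single frequency $N/2$.
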